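# Instance-optimal almost sure convergence of randomised-difference descent and the price of missing gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal rates for derivative-free stochastic convex optimisation are known in several separate noise models, each with its own algorithm. This paper determines the rate problem by problem. A modulus $\Lambda$ is defined by weighing the standard deviation of an observed difference against the suboptimality of the two points compared. One randomised-difference algorithm, which knows neither quantity, attains error $\Lambda(m^{3/2}/\sqrt t)$ in dimension $m$ with probability one, up to logarithmic factors and a remainder smaller than every power of $t$. No smoothness or strong convexity is needed. Under a moment condition, no method beats $\Lambda(c/\sqrt t)$ in the local minimax sense, and for exact evaluations this includes methods that see whole sample functions. The exponent $3/2$ is optimal, already for least squares, whereas with gradients the optimal exponent is $1/2$. For problems with a given modulus, replacing the gradient by two function values therefore multiplies the sample complexity by $m^2$, in contrast with the factor $m$ known for Lipschitz losses.

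## 1 | INTRODUCTION

Let $\Omega\subset\mathbf R^m$ be convex and let $\xi$ be a random variable. The problem of interest is

$$\min_{w\in\Omega}F(w)=\mathbb E f(w;\xi),\tag{1}$$

with $F$ convex. Write $w_*$ for a minimiser and $\mathcal E(w)=F(w)-F(w_*)$. Stochastic gradient descent (SGD) solves (1) from one gradient of each sample function. Methods descending from Kiefer and Wolfowitz [2] and Spall [3] use instead a difference

$$Y=f(u;\xi)-f(v;\xi)+\varepsilon^+-\varepsilon^-\tag{2}$$

at two chosen points, where $\varepsilon^\pm$ are observation noises.

Geng, Huang and Zhao [1] studied such a method, stochastic randomised-difference descent (SRDD). For smooth, strongly convex problems they proved almost sure convergence and a mean error bound of order $t^{-1/3}$ at best. They asked for weaker assumptions and better rates, and found experimentally that SRDD is comparable with SGD. Two questions lie behind this. How fast can differences solve a given problem? How much is lost by not having gradients?

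The existing answers depend on the noise model. For independent noise of constant size, the minimax rate is $t^{-1/2}$ [4–6], and its dependence on $m$ is studied in refs. [7–10]. For exact evaluations of Lipschitz sample functions, two values cost $m$ times as many samples as a gradient in the worst case [11, 12]. Other rates arise from common random numbers [13] and from noise vanishing linearly at the optimum [14]. Ref. [9] lists correlated noise, and noise that decreases near the optimum, among its open directions.

With gradients, guarantees for individual problems are known in dimension one [15] and for smooth, strongly convex objectives [16]. Gradient methods can also adapt to a Bernstein condition [17].

Our results are stated in terms of one function. Let $\rho(u,v)$ be the standard deviation of (2), and put

$$\Lambda(\tau)=\sup_{u,v\in\Omega}\{\tau\rho(u,v)-\mathcal E(u)-\mathcal E(v)\},\qquad\tau\ge0.\tag{3}$$

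This is a relative of the localised diameters used for empirical risk minimisation [18] and of the two-point moduli in refs. [15, 19]. Table 1 places it beside earlier bounds.

**TABLE 1** Error after $t$ samples, without logarithmic factors

| Reference | Feedback | Setting | Error |
|---|---|---|---|
| [1] | Two noisy values | Smooth, strongly convex | $t^{-1/3}$ |
| [11, 12] | Two exact values | Lipschitz samples | $\sqrt{m/t}$ |
| [9] | One noisy value | Bounded second moment | $m^{1.354}/\sqrt t$ |
| [14] | One noisy value | Vanishing noise, quadratic growth | $m^6/t$ |
| This paper | Two values, exact or noisy | Convex, arbitrary unknown $\rho$ | $\Lambda(m^{3/2}/\sqrt t)$ |

The paper makes three contributions.

- An adaptive randomised-difference descent (ARDD) algorithm attains the last line of Table 1 with high probability, almost surely and in the mean (Theorems 1 and 2).
- The modulus (3) is also a local minimax lower bound at each individual problem (Theorem 3).
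- A method that evaluates each sample at $q\le m/5$ points cannot guarantee an error of smaller order than $\Lambda(cm^{3/2}/(q\sqrt t))$, while gradients give $\Lambda(\sqrt{m/t})$ up to logarithms (Theorems 4 and 5).

Section 2 describes the algorithm and Section 3 proves its convergence. Section 4 gives the lower bounds and the comparison with gradients. Section 5 contains examples, and Section 6 concludes.

**Notations:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_p$ the $L^p$ norm of a random variable. The projection onto $\Omega$ is $\mathcal P_\Omega$. The point of an interval $I$ nearest to $x$ is $\operatorname{clip}_I(x)$, and $x_+=\max\{x,0\}$. The letter $C$ denotes absolute constants.

## 2 | ADAPTIVE RANDOMISED-DIFFERENCE DESCENT (ARDD) ALGORITHM

Let $\Omega$ be compact and convex with non-empty interior. After translation and scaling, which leave $\Lambda$ unchanged, $0\in\Omega$ and $\operatorname{diam}\Omega\le1$. At time $t$ the algorithm chooses $u_t,v_t\in\Omega$ and observes one difference $Y_t$.

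There are two integer parameters: a batch size $n$ and a precision $L$. Let $D(u,v)$ be the average of $n$ new differences at $(u,v)$, and let $\hat D(u,v)$ be the median of $2L+1$ such averages.

The algorithm works in stages. Each stage has a reference point $v\in\Omega$ and a level $s>0$, and uses the function

$$G(w)=F(\mathcal P_\Omega w)-F(v)+2s+e^{7L}|w-\mathcal P_\Omega w|,\qquad w\in\mathbf R^m.\tag{4}$$

Replacing the first two terms by $D(\mathcal P_\Omega w,v)$ gives a *batch estimate* of $G(w)$. Replacing them by $\hat D(\mathcal P_\Omega w,v)$, and then taking the maximum with $s$, gives the *pilot* $\hat G(w)$. From the pilot and $L$ further batch estimates $G_1,\dots,G_L$, we estimate $\log G(w)$ by

$$\hat g(w)=\log\hat G-\sum_{j=1}^L\frac1j\prod_{i=1}^j\Big(1-\frac{G_i}{\hat G}\Big).\tag{5}$$

Set

$$\lambda=\frac1{mL},\quad\eta=\frac1{mL^6},\quad\kappa=\frac1{100m^3L^7},\quad N=\frac{6L}\kappa,$$

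$$\omega(Z)=1-\lambda(|Z|^2-m-1),\qquad H(Z)=ZZ^T-\frac{|Z|^2}mI.$$

---

**ALGORITHM 1** Adaptive randomised-difference descent (ARDD)

**Initialise:** $v^0=0$.

**Iterate:** for $j=0,\dots,3L-1$, put $v=v^j$ and $s=s_j=2^{-j}e^L$, and do the following.

1. Perform $16L$ *runs*. A run starts from $c=0$, $B=I$ and repeats this step $N$ times:
   - Draw $Z\sim\mathcal N(0,I)$ and form the trial point $X=c+BZ$.
   - Compute $\hat G(X)$, $\hat g(X)$ and $b=\log\big(1+\sqrt{|c|^2+\|B\|_F^2}\big)$.
   - With $a=\operatorname{clip}_{[-1,1]}\big(\eta(\hat g(X)-b)\big)$, update
$$c\leftarrow c-a\,\omega(Z)BZ,\qquad B\leftarrow e^{-\kappa}B\exp(-a\lambda H(Z)).$$
2. Let $v^{j+1}$ be the projection onto $\Omega$ of the trial point with the smallest pilot in this stage.

**Output:** a point $\hat w=v^i$ minimising $\max_j\hat D(v^i,v^j)$, where $0\le i,j\le3L$.

---

*Remark* 1. As in SRDD, the centre moves along a random perturbation by an amount computed from observed differences. Here the shape of the perturbation is learned too. The matrix update has the form used in exponential natural evolution strategies [20]. Adaptive Gaussian sampling appears in refs. [7, 8], and Gaussian averages of a logarithm of the objective appear in ref. [21]. Each update costs $\mathcal O(m^2)$ operations, and all evaluations lie in $\Omega$.

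The convergence results need two assumptions.

**Assumption 1.** $F$ is convex and $K$-Lipschitz on $\Omega$, and $\Omega$ contains a ball of radius $r_0$.

**Assumption 2.** Given the past and $(u_t,v_t)$, the difference $Y_t$ has mean $F(u_t)-F(v_t)$ and variance at most $\rho(u_t,v_t)^2$, for a bounded function $\rho\ge0$.

*Remark* 2. Neither assumption asks the sample functions to be convex or continuous. The function $\Lambda$ is non-decreasing and convex, with $\Lambda(0)=0$. Hence

$$A\Lambda(\tau)\le\Lambda(A\tau)\qquad(A\ge1),\tag{6}$$

so constant factors can always be moved inside the argument.

## 3 | CONVERGENCE OF ARDD ALGORITHM

Throughout this section Assumptions 1 and 2 hold, $\tau=2000/\sqrt n$, and

$$L\ge\max\{C_0\log(2m),\ \log K,\ \log(1/r_0)\},\tag{7}$$

where $C_0$ is a sufficiently large absolute constant. The constants $C$ do not depend on $C_0$. Thus quantities such as $C/L$ and $CmL^2e^{-L/16}$ are as small as required.

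Call a stage *valid* if $\max\{\mathcal E(v),\Lambda(\tau),e^{-L}\}\le s\le e^L$. Call $w$ *good* if $w\in\Omega$ and $\mathcal E(w)\le s/4$. In a valid stage,

$$G(w)=\mathcal E(\mathcal P_\Omega w)+g_0+e^{7L}|w-\mathcal P_\Omega w|,\qquad g_0=2s-\mathcal E(v)\in[s,2s].\tag{8}$$

We begin with the accuracy of the estimates.

**Lemma 1.** *The following statements hold conditionally on the past.*

*(a) Let $\delta=\mathcal E(u)+\mathcal E(v)+\Lambda(\tau)$. Then $D(u,v)$ is unbiased with standard deviation at most $\delta/2000$. The error of $\hat D(u,v)$ exceeds $\delta/200$ with probability at most $e^{-3L}$.*

*(b) In a valid stage, a pilot satisfies $|\hat G-G|\le G/100$ except with probability $e^{-3L}$. Given any pilot with this accuracy,*

$$|\mathbb E\hat g-\log G|\le e^{-L},\qquad\mathbb E(\hat g-\log G)^2\le1.$$

*Proof.* By (3), $\rho(u,v)\le\delta/\tau$. Martingale differences are orthogonal, which gives the standard deviation. By Chebyshev's inequality, each average errs by more than $\delta/200$ with conditional probability at most $1/100$. The median does so with probability at most $\binom{2L+1}{L+1}100^{-L-1}\le e^{-3L}$.

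For the pair $(\mathcal P_\Omega w,v)$, (8) gives $\delta\le2G(w)$. This proves the pilot bound, since $G\ge s$. It also shows that a batch estimate has standard deviation at most $G/1000$.

Given an accurate pilot, each factor $1-G_i/\hat G$ has conditional mean $x=1-G/\hat G$, with $|x|\le1/99$, and conditional second moment at most $90^{-2}$. The $j$th product in (5) therefore has mean $x^j$ and $L^2$ norm at most $90^{-j}$. Both bounds now follow from $\log G=\log\hat G-\sum_{j\ge1}x^j/j$. □

**Lemma 2.** *There is a ball $\mathcal B\subset\Omega$ of radius $r=e^{-5L}/2$ on which $\mathcal E\le e^{-3L}$. In a valid stage, for every $x\in\mathcal B$ and almost every $w\in\mathbf R^m$,*

$$\langle\nabla\log G(w),w-x\rangle\ge\begin{cases}-e^{-2L},&w\text{ good},\\ 1/10,&\text{otherwise}.\end{cases}\tag{9}$$

*Moreover, $h=\log G(c+BZ)-b$ satisfies $\|h\|_4\le CL$ for every $c$ and every invertible $B$.*

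*Proof.* Take a ball of radius $e^{-L}$ in $\Omega$ and contract it towards $w_*$ by the factor $e^{-4L}$. The result has radius $2r$, lies in $\Omega$, and is within $e^{-4L}$ of $w_*$. Let $\mathcal B$ be the concentric ball of radius $r$. For $x\in\mathcal B$ we then have $\mathcal E(x)\le e^{-3L}\le e^{-2L}G(w)$.

In the interior of $\Omega$, convexity gives $\langle\nabla G(w),w-x\rangle\ge\mathcal E(w)-\mathcal E(x)$. This settles the good case. If $w\in\Omega$ is not good, then $G(w)\le9\mathcal E(w)$, so

$$\mathcal E(w)-\mathcal E(x)\ge G(w)/10.\tag{10}$$

Now let $w$ be at distance $d>0$ from $\Omega$. Since $x$ is at depth at least $r$ in $\Omega$, and $F\circ\mathcal P_\Omega$ is $e^L$-Lipschitz,

$$\langle\nabla G(w),w-x\rangle\ge e^{7L}(d+r)-e^L(d+1)\ge\tfrac12(e^{7L}d+3e^L)\ge\tfrac12G(w).$$

This proves (9).

By (8), $|\log G(w)-\log(1+|w|)|\le8L$. Put $A^2=\mathbb E|X|^2$, so that $b=\log(1+A)$, and let $y\ge0$. Markov's inequality gives $\mathbb P(\log(1+|X|)-b>y)\le e^{-y}$.

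The event $\log(1+|X|)-b<-y$ implies $|X|<e^{-y}A$. Some coordinate of $X$ has second moment at least $A^2/m$, and a scalar Gaussian with second moment one lies in $[-\delta,\delta]$ with probability at most $C\delta$. So this event has probability at most $C\sqrt m\,e^{-y}$. Integrating the two tails gives $\|h\|_4\le8L+C\log(2m)$. □

In the next lemma, and in the first part of the proof of Lemma 4, we analyse a modified stage in which any inaccurate pilot is replaced by the true value $G(X)$. Put $R=m\sqrt L$, so that $\lambda R^2=m$ and $\eta=100\kappa R^2$. The ellipsoid $\{x:|B^{-1}(x-c)|\le R\}$ loses volume at a fixed rate. We show that points of $\mathcal B$ tend to stay inside it as long as good trial points are unlikely.

**Lemma 3.** *In a valid stage, fix $x\in\mathcal B$ and the state $(c,B)$. Put $z=B^{-1}(x-c)$ and $\theta=|z|^2/R^2$, and let $\theta^+$ be the value of $\theta$ after one step. If $\theta\le1$, then*

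$$\mathbb E(\theta^+-\theta)^2\le C\eta^2L^2/R^2.\tag{11}$$

*Let $\beta=c_1/(L\sqrt m)$, where $c_1>0$ is a small absolute constant. If $1-\beta\le\theta\le1$ and $\mathbb P(X\text{ is good})\le1/4$, then $\mathbb E\theta^+\le\theta$.*

*Proof.* The update gives $\theta^+=e^{2\kappa}\varphi(a)/R^2$, where

$$\varphi(a)=|e^{a\lambda H}(z+a\omega Z)|^2.$$

We have $\varphi(0)=\theta R^2$ and $\varphi'(0)=2U$, with

$$U=\omega\langle z,Z\rangle+\lambda\langle z,Z\rangle^2-\theta|Z|^2,\qquad\|U\|_4\le CR.$$

Writing $p=\lambda H(z+a\omega Z)$, we find

$$\varphi''(a)=4p^Te^{2a\lambda H}p+8\omega Z^Te^{2a\lambda H}p+2\omega^2Z^Te^{2a\lambda H}Z.$$

For $|a|\le1$, the matrix exponential has norm at most $e^{2\lambda|Z|^2}$, and

$$|p|\le\lambda|Z||\langle z,Z\rangle|+\lambda R|Z|^2/m+\lambda|\omega||Z|^3.$$

The right side and $|\omega||Z|$ both have $L^{16}$ norm at most $C\sqrt m$, while $\|e^{2\lambda|Z|^2}\|_8\le C$. Hence

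$$|\varphi(a)-\varphi(0)-2aU|\le a^2\Gamma(Z),\qquad\|\Gamma\|_4\le Cm.\tag{12}$$

Lemma 1 and the inequality $|\operatorname{clip}_{[-1,1]}(y)-y|\le y^2$ give

$$\mathbb E[a^2\mid Z]\le2\eta^2(1+h^2),\qquad|\mathbb E[a\mid Z]-\eta h|\le\eta e^{-L}+2\eta^2(1+h^2).\tag{13}$$

Since $\|h\|_4\le CL$, (12), (13) and the Cauchy–Schwarz inequality yield $\mathbb E(\varphi(a)-\varphi(0))^2\le C\eta^2L^2R^2$, which implies (11). They also yield

$$\mathbb E\varphi(a)-\varphi(0)\le2\eta\,\mathbb E[hU]+C\eta R(e^{-L}+\eta L^2).\tag{14}$$

It remains to bound $\mathbb E[hU]$. Let $\psi(Z)=\operatorname{clip}_{[1/2,3/2]}(1+\lambda\langle z,Z\rangle)$. The function $h$ is Lipschitz in $Z$, and $B(Z-z)=X-x$. Gaussian integration by parts against the vector field $\psi(Z)(Z-z)$ gives

$$\mathbb E\big[\psi\,\langle\nabla\log G(X),X-x\rangle\big]=\mathbb E[hS],\tag{15}$$

where

$$S=\psi\,(|Z|^2-m-\langle z,Z\rangle)-\langle\nabla\psi,Z-z\rangle.$$

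By (9), the left side of (15) is at least $3/80-2e^{-2L}$.

On the event $\lambda|\langle z,Z\rangle|<1/2$, expanding $S$ and using $\lambda|z|^2=m\theta$ gives the identity

$$S+U=(1-\theta)(|Z|^2-m).\tag{16}$$

The complementary event has probability at most $2e^{-L/8}$, because $\lambda^2|z|^2\le1/L$. Both sides of (16) have $L^4$ norm at most $CR$. Therefore

$$\mathbb E[hU]\le-\tfrac3{80}+CL\sqrt m\,\beta+CLRe^{-L/16}\le-\tfrac1{30}.$$

As $R\eta L^2=L^{-7/2}$, the right side of (14) is at most $-\eta/20=-5\kappa R^2$. Thus $\mathbb E\theta^+\le e^{2\kappa}(\theta-5\kappa)\le\theta$. □

**Lemma 4.** *Given the past, a valid stage returns a point with $\mathcal E\le s/2$ with probability at least $1-2e^{-2L}$.*

*Proof.* Consider one run of the modified stage. Call a step *rich* if its trial point is good with conditional probability greater than $1/4$. Let $\mathcal A$ be the event that none of the $N$ steps is rich.

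Fix $x\in\mathcal B$ and put $\Phi_i=(\theta_i-1+\beta)_+^2$. Then $\Phi_0=0$, and

$$\Phi_{i+1}\le\Phi_i+2(\theta_i-1+\beta)_+(\theta_{i+1}-\theta_i)+(\theta_{i+1}-\theta_i)^2.$$

Stop at the first $i$ for which $\theta_i>1$, or step $i$ is rich, or $i=N$. By Lemma 3, the stopped value of $\Phi$ has mean at most $CN\eta^2L^2/R^2$. Consequently,

$$\mathbb P(\mathcal A,\ \theta_N>1)\le\frac{CN\eta^2L^2}{R^2\beta^2}\le\frac CL\le\frac14.\tag{17}$$

Since $\operatorname{tr}H=0$, we have $\det B_N=e^{-6mL}$. The ellipsoid $\{x:\theta_N\le1\}$ thus has the volume of a ball of radius $Re^{-6L}\le r/2$. It always misses at least half of $\mathcal B$. Averaging (17) over $x\in\mathcal B$ gives $\mathbb P(\mathcal A)\le1/2$.

Looking at the first rich step, we see that a run produces a good trial point with probability at least $1/8$. All $16L$ runs fail with probability at most $e^{-2L}$. If one succeeds, the selected point $X$ has $G(X)\le\frac{101}{99}(s/4+g_0)$, and (8) gives $\mathcal E(\mathcal P_\Omega X)\le s/2$.

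Finally, the modified and actual stages differ with probability at most $16LNe^{-3L}\le e^{-2L}$. □

**Theorem 1.** *Under Assumptions 1 and 2 and condition (7), Algorithm 1 uses at most $10^5m^3L^{11}n$ differences, and with probability at least $1-e^{-L}$,*

$$\mathcal E(\hat w)\le2\Lambda(2000/\sqrt n)+2e^{-L}.$$

*In particular, a budget of $T\ge10^5m^3L^{11}$ differences gives, with the same probability,*

$$\mathcal E(\hat w)\le\Lambda\Big(\frac{Cm^{3/2}L^{11/2}}{\sqrt T}\Big)+2e^{-L}.\tag{18}$$

*Proof.* The number of batches is $48L^2N(3L+1)+(3L+1)^2(2L+1)\le10^5m^3L^{11}$.

Let $\epsilon=\max\{\Lambda(\tau),e^{-L}\}$. We have $\mathcal E(v^0)\le s_0$ and $s_{3L}<e^{-L}$. Apply Lemma 4 successively while $s_j\ge\epsilon$. Except with probability $6Le^{-2L}$, the best of the points $v^j$, say $v^l$, has $\mathcal E(v^l)\le\epsilon$.

Write $\mathcal E_j=\mathcal E(v^j)$. Except with probability $(3L+1)^2e^{-3L}$, each final comparison has error at most $(\mathcal E_i+\mathcal E_j+\epsilon)/100$. The selected index $i$ then satisfies

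$$0.99\mathcal E_i-1.01\mathcal E_l-0.01\epsilon\le\hat D(v^i,v^l)\le\max_j\hat D(v^l,v^j)\le0.02\mathcal E_l+0.01\epsilon.$$

Hence $\mathcal E_i\le2\epsilon$. The failure probabilities sum to at most $e^{-L}$. For (18), take the largest admissible $n$ and use (6). □

The parameters can be removed by doubling. In epoch $i\ge1$, spend $2^i$ differences on Algorithm 1 with $L_i=\lceil i\log(i+1)\rceil$ and the largest $n$ allowed by Theorem 1. An epoch with no admissible $n$ returns $0$. Let $w_t$ be the output of the last epoch completed by time $t$, or $0$ if there is none.

**Theorem 2.** *Under Assumptions 1 and 2, for every $p>0$, with probability one,*

$$F(w_t)-F(w_*)\le\Lambda\Big(\frac{\log^6t}{\sqrt t}\Big)+t^{-p}\quad\text{for all sufficiently large }t.\tag{19}$$

*The same bound holds for $\mathbb E[F(w_t)-F(w_*)]$ when $t$ is large. The distance from $w_t$ to the solution set tends to zero almost surely.*

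*Proof.* Condition (7) holds in all late epochs, and $\sum_ie^{-L_i}<\infty$. By the Borel–Cantelli lemma, (18) holds in all but finitely many epochs.

While the output of epoch $i$ is in use, $t$ is of order $2^i$. Thus $L_i^{11/2}=o(\log^6t)$ and $e^{-L_i}=o(t^{-p})$, which proves (19). The failure event adds at most $Ke^{-L_i}$ to the mean. Finally, $\Lambda(\tau)\le\tau\sup\rho$, so $\mathcal E(w_t)\to0$, and compactness gives the last claim. □

## 4 | OPTIMALITY AND COMPARISON WITH GRADIENT METHODS

We now specialise to the sampling model (2). Auxiliary letters from Section 3 are reused in the two lower bounds.

**Assumption 3.** The samples $\xi_t$ are i.i.d. with law $P$. Each $f(\cdot;\xi)$ is convex, and each $f(w;\xi)$ is square integrable. The observation noises are i.i.d. $\mathcal N(0,\sigma^2/2)$ with $\sigma\ge0$, independent of the samples. The function $\rho$ is the exact standard deviation of (2).

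Let $\zeta_{u,v}$ be the centred version of $f(u;\xi)-f(v;\xi)$, and put $\rho_0(u,v)=\|\zeta_{u,v}\|_2$. Then $\rho^2=\rho_0^2+\sigma^2$.

A method can be perfect on one problem by always returning its solution. As in ref. [15], we therefore measure difficulty against nearby alternatives.

**Theorem 3.** *Let Assumptions 1–3 hold. Suppose that, for some $T\ge1$ and $b_0\ge0$,*

$$\mathbb E|\zeta_{u,v}|^3\le\big(\sqrt T\rho_0(u,v)+b_0\big)\rho_0(u,v)^2\quad\text{for all }u,v.\tag{20}$$

*Then there are two problems with convex objectives $F_\pm$ on $\Omega$ such that, for every method making $T$ pairs of evaluations:*

*(a) under either problem, the law of the observations is within total variation $1/4$ of their law under the given problem;*

*(b) on at least one of the two problems, with probability at least $1/4$, the error is at least*

$$\frac1{13}\Big[\Lambda\Big(\frac1{6\sqrt T}\Big)-\frac{b_0}T\Big].$$

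*If $\sigma=0$, the alternatives only change the law of $\xi$, and both statements hold for methods that see $T$ entire sample functions.*

*Proof.* Assume that the bound is positive, and put $\tau_T=1/(4\sqrt T)$. Suppose that two alternatives satisfy (a), and that their errors obey $\mathcal E_++\mathcal E_-\ge\delta$ on $\Omega$. The events $\{\mathcal E_\pm(\hat w)<\delta/2\}$ are disjoint, and the two laws are within total variation $1/2$. So on one alternative the error is at least $\delta/2$ with probability at least $1/4$. We construct two such pairs.

*Changing the sample law.* Fix $u,v$ with $\rho_0=\rho_0(u,v)>0$ and write $\zeta=\zeta_{u,v}$. Let $\phi$ be the centred version of $\operatorname{clip}_{[-1/4,1/4]}(\tau_T\zeta/\rho_0)$, and put $dP_\pm=(1\pm\phi)\,dP$. These are probability laws, and the corresponding objectives are convex. Their relative entropies with respect to $P$ are at most $\mathbb E\phi^2\le\tau_T^2$. Pinsker's inequality gives (a), even if the samples are revealed.

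Since $\min\{y,1/4\}\ge y-y^2$, condition (20) gives

$$\mathbb E[\phi\zeta]\ge\tau_T\rho_0-\tau_T^2\,\mathbb E|\zeta|^3/\rho_0^2\ge\tfrac34\tau_T\rho_0-b_0/T.$$

Using $F_++F_-=2F$, we obtain

$$\mathcal E_+(w)+\mathcal E_-(w)\ge2F(w)-F_+(v)-F_-(u)\ge\mathbb E[\phi\zeta]-\mathcal E(u)-\mathcal E(v).$$

Let $\Lambda_0$ be the modulus of $\rho_0$. If $\delta_1=\Lambda_0(3\tau_T/4)-b_0/T$ is positive, then $\delta$ can be taken arbitrarily close to $\delta_1$.

*Changing the mean.* Suppose that $a=\sigma\tau_T>0$. Choose an affine function $\ell$ with range $[-1,1]$ on $\{\mathcal E\le a\}$, and put

$$F_\pm=\max\{F,\ F(w_*)+a/2\pm a\ell/4\},\qquad f_\pm=f+F_\pm-F.$$

The convex function $\mathcal E-a/2\mp a\ell/4$ is negative at $w_*$ and positive where $\mathcal E=a$. It is therefore positive where $\mathcal E>a$. Hence $0\le F_\pm-F\le a$ on $\Omega$. Each pair of evaluations contributes relative entropy at most $2\tau_T^2$, and (a) follows.

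Take the points one quarter of the way from $w_*$ to a maximiser and to a minimiser of $\ell$ on $\{\mathcal E\le a\}$, and call them $u$ and $v$. They have error at most $a/4$, and $\ell(u)-\ell(v)=1/2$. Thus $F_+(v)+F_-(u)=2F(w_*)+7a/8$, whereas $F_++F_-\ge2F(w_*)+a$ everywhere. This gives the separation $\delta_2=\sigma\tau_T/8$.

Finally, $\rho\le\rho_0+\sigma$ implies

$$\Lambda(2\tau_T/3)-b_0/T\le\delta_1+\tfrac{16}3\delta_2\le\tfrac{19}3\max\{\delta_1,\delta_2\}.$$

The better of the two constructions proves (b). □

*Remark* 3. If the standardised differences have uniformly bounded third absolute moments, (20) holds with $b_0=0$ for all large $T$. It also holds whenever $|\zeta_{u,v}|\le b_0$.

The alternatives are not substantially harder than the given problem. Both constructions satisfy $\rho_\pm\le3\rho/2$ and

$$\mathcal E_\pm(w)\ge\mathcal E(w)-\tau_T\rho(w,w_*)\ge\tfrac12\big(\mathcal E(w)-\Lambda(2\tau_T)\big).$$

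So their moduli obey $\Lambda_\pm(\tau)\le2\Lambda(3\tau)$ for $\tau\ge\tau_T$.

We turn to the dimension. In each round, a *$q$-point method* chooses $q$ points and then sees the exact values of one new sample function at all of them.

**Theorem 4.** *Let $k=\lfloor m/2\rfloor$, $1\le q\le k/2$ and $0<\tau\le1/\sqrt3$. There is a family of least squares problems on $[-1,1]^m$, each with $F(w_*)\le k$ and $\Lambda(\tau)\le2k$, with the following property. Every $q$-point method using*

$$T\le\frac{k^3}{24q^2\tau^2}$$

*samples has, on some member of the family,*

$$\mathbb E\,\mathcal E(\hat w)>\frac k{1000}\ge\frac{\Lambda(\tau)}{2000}.$$

Hiding a target vector behind an unknown matrix, and following the posterior Fisher information of that matrix, are ideas of Rajaraman and Han [10], who treat one-point feedback with additive noise. The proof below combines them with a matrix Hardy inequality and a log-determinant potential.

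*Proof.* Write $w=(x,y)\in\mathbf R^k\times\mathbf R^k$, ignoring one coordinate if $m$ is odd. For $W\in[-1,1]^{k\times k}$ and $u\in[-1,1]^k$, define

$$r(w)=\Big(ky-Wx,\ \frac{k-\langle u,x\rangle}{\sqrt k},\ 2x\Big)\in\mathbf R^{2k+1},\qquad f(w;\xi)=\frac\chi p\langle\gamma,r(w)\rangle^2.$$

Here $p=3\tau^2$ and $\xi=(\chi,\gamma)$, with $\chi\sim\mathrm{Bernoulli}(p)$ and $\gamma\sim\mathcal N(0,I)$ independent. Then $F=|r|^2$ and $F(w_*)\le F(0)=k$. Since $\|f(w;\xi)\|_2=F(w)/\tau$, we have $\Lambda(\tau)\le2F(w_*)\le2k$.

The minimiser is $x_*=u/(4+|u|^2/k)$, $y_*=Wx_*/k$, and

$$\mathcal E(w)\ge4|x-x_*|^2.\tag{21}$$

The Jacobian of $u\mapsto x_*$ is symmetric, with eigenvalues at least $3/25$ on the cube. Hence $|x_*(u)-x_*(u')|\ge\frac3{25}|u-u'|$.

*Posterior information.* Give the entries of $W$ and $u$ independent priors with density $\cos^2(\pi s/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Let $\Theta$ be the $(k+1)\times k$ matrix obtained by appending the row $u^T/\sqrt k$ to $W$.

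In each round we reveal $\chi$ and, if $\chi=1$, the numbers $\langle\gamma,r(w)\rangle$ at the queried points. This can only help the method. Let $\mathcal H_t$ be the history, including the method's random seed. Let $\pi_t$ be the posterior density of $\Theta$, and put

$$S_t=\nabla_\Theta\log\pi_t(\Theta),\qquad J_t=\mathbb E[S_t^TS_t\mid\mathcal H_t].$$

Then $J_0=2\pi^2kI$.

Consider round $t+1$. Keep a maximal affinely independent set $w_1,\dots,w_l$ of the queried points, since the other revealed numbers are determined by theirs. Put

$$A=[r(w_1),\dots,r(w_l)],\qquad X=[x_1,\dots,x_l],\qquad\Sigma=A^TA.$$

The vector $r(w)$ is an invertible linear image of $(x,y,1)$, so $\Sigma\succ0$ for every $\Theta$. When $\chi=1$, the observation $Y$ has law $\mathcal N(0,\Sigma)$. The likelihood is thus smooth and positive in $\Theta$. It follows that each $\pi_t$ is $C^1$, has compact support, and has finite Fisher information.

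Integration by parts gives $\mathbb E[(u-\mathbb E[u\mid\mathcal H_t])(\nabla_u\log\pi_t)^T\mid\mathcal H_t]=-I$. The last row of $S_t$ is $\sqrt k(\nabla_u\log\pi_t)^T$. By the Cauchy–Schwarz inequality, $J_t\succ0$ and

$$\operatorname{Cov}(u\mid\mathcal H_t)\succeq kJ_t^{-1}.\tag{22}$$

Let $\Pi$ select the first $k+1$ rows. The matrix $\Pi A$ equals a known matrix minus $\Theta X$, and the other rows of $A$ are known. When $\chi=1$, differentiating the Gaussian density gives

$$S_{t+1}-S_t=-\Pi A\Sigma^{-1/2}(\zeta\zeta^T-I)\Sigma^{-1/2}X^T,\qquad\zeta=\Sigma^{-1/2}Y.$$

When $\chi=0$, the increment is zero. Given $(\Theta,\mathcal H_t)$, the vector $\zeta$ is standard Gaussian. So the increment has mean zero, and $\mathbb E(\zeta\zeta^T-I)^2=(l+1)I$. Therefore

$$\mathbb E[J_{t+1}\mid\mathcal H_t]\preceq J_t+p(q+1)\,\mathbb E[X\Sigma^{-1}X^T\mid\mathcal H_t].\tag{23}$$

*A matrix Hardy inequality.* We claim that, whatever the queries,

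$$M:=\mathbb E\big[\operatorname{tr}(J_t^{-1}X\Sigma^{-1}X^T)\mid\mathcal H_t\big]\le\frac q{(k-q)^2}.\tag{24}$$

Direct differentiation gives

$$\frac{\partial(A\Sigma^{-1})_{aj}}{\partial A_{ai}}=\big(1-(A\Sigma^{-1}A^T)_{aa}\big)(\Sigma^{-1})_{ij}-(A\Sigma^{-1})_{ai}(A\Sigma^{-1})_{aj}.$$

Sum over $a\le k+1$. The projection $A\Sigma^{-1}A^T$ has trace $l$, and $\Sigma^{-1}A^T\Pi^T\Pi A\Sigma^{-1}\preceq\Sigma^{-1}$. So the resulting $l\times l$ matrix dominates $(k-l)\Sigma^{-1}$. The vector field $V(\Theta)=\Pi A\Sigma^{-1}X^TJ_t^{-1}$ consequently satisfies

$$-\operatorname{div}_\Theta V\ge(k-q)\operatorname{tr}(J_t^{-1}X\Sigma^{-1}X^T).$$

Let $Q$ be the orthogonal projection onto the range of $J_t^{-1/2}X$. It is $\mathcal H_t$-measurable and has rank at most $q$. Integrating by parts under $\pi_t$, we get

$$(k-q)M\le\mathbb E[\langle V,S_t\rangle\mid\mathcal H_t]=\mathbb E[\langle VJ_t^{1/2},S_tJ_t^{-1/2}Q\rangle\mid\mathcal H_t]\le\sqrt M\sqrt{\operatorname{tr}Q}.$$

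This proves (24).

*Conclusion.* By (23), (24) and the concavity of $\log\det$,

$$\mathbb E\log\det J_T\le\log\det J_0+\frac{Tp\,q(q+1)}{(k-q)^2}\le k\log(2\pi^2k)+k.$$

Now (22), the arithmetic–geometric mean inequality and Jensen's inequality give

$$\mathbb E\operatorname{tr}\operatorname{Cov}(u\mid\mathcal H_T)\ge k^2\,\mathbb E(\det J_T)^{-1/k}\ge\frac k{2e\pi^2}.$$

The trace of a covariance matrix is half the mean squared distance between two independent copies. So the posterior variance of $x_*$ is at least $(3/25)^2$ times that of $u$. By (21), the Bayes error is at least $4(3/25)^2k/(2e\pi^2)>k/1000$. □

*Remark* 4. In this family $K$ and $1/r_0$ are polynomial in $m$. Theorem 4 with $q=2$, together with (6), shows that no method satisfies (18) with a smaller power of $m$.

For $\tau=1/\sqrt3$, the family consists of Gaussian linear regressions. Reaching 1.001 times the optimal risk then requires order $m^3/q^2$ samples, although $\mathcal O(m)$ fully observed samples suffice. A similar factor $(m/q)^2$ is known for covariance estimation from non-adaptive random projections [22].

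The last theorem gives the corresponding bound with gradients. It uses a softened centre-of-gravity method.

**Theorem 5.** *Let Assumptions 1–3 and condition (7) hold with $\sigma=0$. Suppose that a sample may be used to obtain either a difference or a subgradient of $f(\cdot;\xi)$. Then the error and probability bounds in the first part of Theorem 1 are attainable with $CmL^4n$ samples.*

*Proof.* Replace each run of Algorithm 1 by the following $N'=48mL$ steps. Start with $p_0=\mathbf 1_\Omega$. At step $i$, let the trial point $X_i$ be the barycentre of $p_i$. Compute its pilot and the average $\bar g_i$ of $n$ new subgradients at $X_i$. Put

$$p_{i+1}=p_ie^{-\ell_i},\qquad\ell_i(x)=\Big(1-\frac{11\langle\bar g_i,X_i-x\rangle}{\hat G(X_i)}\Big)_+.$$

Each $p_i$ is log-concave, and $\ell_i\ge1$ on a half-space containing $X_i$. By Theorem A.1,

$$\int p_{i+1}\le(1-e^{-1}+e^{-2})\int p_i\le e^{-1/4}\int p_i.$$

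Also $\operatorname{vol}\Omega/\operatorname{vol}\mathcal B\le e^{6mL}=e^{N'/8}$. Jensen's inequality therefore shows that the average of $\sum_i\ell_i$ over $\mathcal B$ is always at least $N'/8$.

Consider a valid stage, with the pilots modified as before. Let $x\in\mathcal B$ and suppose that $X_i$ is not good. By convexity of the samples, $\langle\bar g_i,X_i-x\rangle$ is at least the batch average of $f(X_i;\xi)-f(x;\xi)$. By (10) and Lemma 1, that average has mean at least $G(X_i)/10$ and standard deviation at most $G(X_i)/1000$. So $\ell_i(x)$ has conditional mean at most $11/990<1/80$.

By Markov's inequality, a run contains no good point with probability at most $1/10$. The remaining parts of the proofs of Lemma 4 and Theorem 1 apply unchanged. □

*Remark* 5. Fix $\tau\le1/2$. Consider problems satisfying Assumptions 1–3 with $\sigma=0$ and $\Lambda(\tau)\le1$, and with $K$ and $1/r_0$ bounded by a sufficiently large fixed power of $m$. Up to powers of $\log m$, the number of samples needed for mean error $1/2000$ is

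$$\frac{m^3}{\tau^2}\ \text{ with two values},\qquad\frac m{\tau^2}\ \text{ with gradients}.$$

The upper bounds follow from Theorems 1 and 5 and (6). The first lower bound is Theorem 4, rescaled. The second is the classical bound for a Gaussian mean: the loss $|w|^2-2\langle\xi,w\rangle$ with $\xi\sim\mathcal N(w_*,I/(2\tau^2))$ has $\Lambda(\tau)\le1$, and its minimax error on the unit ball is of order $\min\{1,m/(\tau^2T)\}$.

## 5 | EXAMPLES

The rates below follow from Theorem 2 and are all attained by the same algorithm. They hold almost surely and in the mean, up to logarithmic factors.

**The model of ref. [1].** Let the sample functions be $K$-Lipschitz, and let $\varepsilon^+-\varepsilon^-$ have conditional variance at most $\sigma^2$. Then $\rho(u,v)\le K|u-v|+\sigma$, and convexity alone gives the rate $t^{-1/2}$. If also $\mathcal E(w)\ge\frac\mu2|w-w_*|^2$, then

$$\Lambda(\tau)\le\sigma\tau+K^2\tau^2/\mu.$$

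The error is of order $\sigma/\sqrt t+1/t$, without smoothness or knowledge of $\mu$. The same holds for the regret function $t^{-1}\sum_{i\le t}\mathbb E\,\mathcal E(w_i)$ of ref. [1].

**Bernstein conditions.** Suppose that $\rho(u,v)\le A(\mathcal E(u)^{\alpha/2}+\mathcal E(v)^{\alpha/2})$ with $0<\alpha<2$. Then $\Lambda(\tau)\le2(A\tau)^{2/(2-\alpha)}$, and the rate is $t^{-1/(2-\alpha)}$.

Logistic, ridge and lasso regression with bounded data and exact evaluations have $\alpha=1$. Indeed, if $x$ is the feature vector, then up to constants $\rho(w,w_*)^2$ is at most, and $\mathcal E(w)$ at least, $\mathbb E\langle x,w-w_*\rangle^2$. The three convex models tested in ref. [1] thus have rate $1/t$ when $\sigma=0$, even if the design is singular.

**Discontinuous simulations.** Common random numbers with jumps in the sample functions typically give only $\rho(u,v)^2\le A|u-v|$. With quadratic growth this is the case $\alpha=1/2$, and the rate is $t^{-2/3}$.

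**Noise proportional to the error.** If $\rho(u,v)\le A(\mathcal E(u)+\mathcal E(v))$, then $\Lambda(\tau)=0$ for $\tau\le1/A$. The error decays faster than every power of $t$.

## 6 | CONCLUSION

The modulus (3) determines the rate of derivative-free stochastic convex optimisation on individual problems, and one algorithm attains it with probability one. When evaluations are exact, the sample functions are convex and (20) holds with $b_0=0$, gradients improve the local minimax rate only through logarithms and the dimension. For a given modulus, the dimensional price of doing without them is $m^2$.

The factor $m^{3/2}$ is optimal for a guarantee covering all problems, but smaller factors are available on special classes [9, 11]. The constants and logarithmic powers here are large, and no claim of practical efficiency is made. It remains open whether the lower bound $m^3/q^2$ is attained for intermediate values of $q$.

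## APPENDIX

The proof of Theorem 5 uses the following form of Grünbaum's inequality.

**Theorem A.1** ([23])**.** *Let $X$ have a log-concave density on $\mathbf R^m$. Every closed half-space containing $\mathbb EX$ has probability at least $1/e$.*
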